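# Source Coding With Adaptive Actions, Two-sided Side Information and Common Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kittichokechai, Oechtering and Skoglund determined the rate-distortion-cost function of a finite-alphabet memoryless source with two-sided action-dependent side information and common reconstruction. Their actions are fixed before any side information is seen. We ask how far their rate can be lowered, at distortion and cost levels above the minimal ones, when each action may depend on the decoder's past observations. Such actions can carry information back to the encoder.

We give lower and upper bounds on the adaptive rate, both subject to a two-stage coding condition. The bounds allow any finite number of auxiliary variables. They coincide for group-symmetric models, and without symmetry each can be loose. If the encoder transmits only after the last action, we obtain a single-letter formula for every model. If there are at least two actions and the encoder sees which is taken, adaptivity strictly lowers the rate, unless that rate already equals the rate of an encoder that knows the decoder's side information. For difference distortion measures, the largest possible saving is exactly Zamir's minimax capacity.

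## I. Introduction

Source coding with side information (SI) models a sensor that reports to a receiver with measurements of its own. Wyner and Ziv [2] found the optimal rate when these measurements are given by nature. Permuter and Weissman [3] let the receiver control them through costly actions. Steinberg [4] introduced the *common reconstruction* (CR) constraint, under which the encoder must be able to reproduce the decoder's output.

Kittichokechai, Oechtering and Skoglund [1] combined these features. In their model the source $X$ and the action $A$ produce SI $S_e$ at the encoder and $S_d$ at the decoder. They proved that the optimal rate is

$$R_{\rm na}(D,C)=\min\,[I(X;A)+I(\hat X;X,S_e|A,S_d)],\tag{1}$$

where the minimum is over $P_{A|X}$ and $P_{\hat X|X,S_e,A}$ with distortion at most $D$ and cost at most $C$. In a dual channel problem they found an additional *two-stage coding condition*, and they noted that their source problem has none.

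The actions in [1] are non-adaptive, meaning that they do not depend on past SI. Ahmadi, Choudhuri, Simeone and Mitra [5, Props. 4 and 5] showed that adaptivity is useless in two memoryless cascade models, one of them with CR. In those models the actions produce no SI at the source encoder. In [1] they do, so an adaptive decoder can use its actions to tell the encoder what it has seen.

In this work we measure the value of this backward path.

- We prove a converse for all adaptive codes and show that it is tight for symmetric models (Theorem 1). For codes with one final message, we solve every model (Theorem 2).
- With at least two actions, visible to the encoder, we determine exactly when (1) can be improved (Theorem 3).
- For difference distortion measures, we determine the largest possible improvement (Theorem 4).

The gain can be large. In the binary example of [1] with visible actions, one operating point drops from $0.143$ bit to below $0.034$ bit, and another drops from a positive rate to zero.

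Several ingredients come from earlier work. Actions serve as information carriers in [6]. Block Markov transmission of past observations is used by Choudhuri, Kim and Mitra [7], and with adaptive actions in [8]. Two-way source coding over dedicated links is due to Kaspi [9], and Ma and Ishwar [10] showed that it can beat the Wyner–Ziv rate. Our converse adapts the extraction of a one-letter protocol from a block code [9], [11]. The new difficulty is that the same channel uses carry the backward messages and create the data that those messages describe. The upper bound in Theorem 4 uses Zamir's rate-loss argument [13].

Section II contains the coding theorems and the binary example. Section III studies the gain over (1). Section IV discusses the two-stage coding condition and the role of symmetry, and Section V concludes.

*Notation:* Alphabets are finite and logarithms are binary. We write $X_i^j=(X_i,\dots,X_j)$, $X^j=X_1^j$, and $X-Y-Z$ for a Markov chain. The binary entropy function is $h$, and $a\star b=a(1-b)+b(1-a)$. Throughout, $Y=(X,S_e)$ denotes the encoder's observation.

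## II. Source Coding With Adaptive Actions and CR Constraint

### A. Problem Formulation and Main Results

A *model* consists of an i.i.d. source $P_X$, an SI channel $P_{S_e,S_d|X,A}$, a distortion measure $d$ and a cost $\Lambda$. We normalize so that $\min_{\hat x}d(x,\hat x)=0$ for every $x$ and $\min_a\Lambda(a)=0$. We always assume $D,C>0$.

**Definition 1.** An *adaptive code* of length $n$ consists of message sets $\mathcal W_1,\dots,\mathcal W_{n+1}$ and maps

$$W_i=f_i(X^n,S_e^{i-1}),\qquad A_i=a_i(W^i,S_d^{i-1}),$$
$$\tilde X^n=g(W^{n+1},S_d^n),\qquad \hat X^n=\psi(X^n,S_e^n).$$

Given $X^n$ and everything generated earlier, $(S_{e,i},S_{d,i})$ is drawn from $P_{S_e,S_d|X,A}(\cdot|X_i,A_i)$. The rate is $\frac1n\sum_i\log|\mathcal W_i|$. The code is *single-message* if $|\mathcal W_i|=1$ for all $i\le n$.

**Definition 2.** A rate $R$ is *achievable* at $(D,C)$ if, for every $\delta>0$ and all large $n$, some code has rate at most $R+\delta$ and

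$$\frac1n\sum_iE\,d(X_i,\tilde X_i)\le D+\delta,\qquad \frac1n\sum_iE\,\Lambda(A_i)\le C+\delta,\qquad \Pr(\hat X^n\ne\tilde X^n)\le\delta.$$

The infimum of achievable rates is $R_{\rm ad}(D,C)$ for adaptive codes and $R_{\rm sm}(D,C)$ for single-message codes.

The codes of [1] use only $W_1$ and $W_{n+1}$, and their actions depend only on $W_1$. We call the actions *visible* if $S_e$ determines $A$. The encoder of [1] always knows $A^n$, so every model can be given visible actions without changing (1).

As a benchmark we use the value of (1) for an encoder that knows $S_d$:

$$R_{\rm cond}(D,C)=\min_{P_{A|X},\,P_{\hat X|X,A,S_d}}[I(X;A)+I(\hat X;X|A,S_d)].\tag{2}$$

The constraints $E\,d(X,\hat X)\le D$ and $E\,\Lambda(A)\le C$ are understood in (2), (3), (5) and (7).

A *protocol* on $(Z_1,Z_2)$ is a finite tuple $\Pi=(V_1,\dots,V_r)$ such that $V_k-(Z_1,V^{k-1})-Z_2$ for odd $k$ and $V_k-(Z_2,V^{k-1})-Z_1$ for even $k$. Define

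$$\underline R(D,C)=\inf\,[I(X;A)+I(\Pi;Y|A,S_d)].\tag{3}$$

The infimum is over $P_{A|X}$, protocols $\Pi$ of any length on $((A,Y),(A,S_d))$, and functions $\hat X$ of $\Pi$, such that

$$I(\Pi;S_d|A,Y)\le I(A;S_e|X).\tag{4}$$

Define also

$$\overline R(D,C)=\inf\,[I(X;U)+I(\Pi;Y|U,A,S_d)].\tag{5}$$

This infimum is over laws $P_XP_{U|X}P_{A|U}P_{S_e,S_d|X,A}$, protocols $\Pi$ on $((U,A,Y),(U,A,S_d))$, and functions $\hat X$ of $\Pi$, such that

$$I(\Pi;S_d|U,A,Y)\le I(A;S_e|X,U).\tag{6}$$

A model is *symmetric* if $X$ is uniform and a finite group acts on $\mathcal X,\mathcal S_e,\mathcal S_d,\hat{\mathcal X}$, transitively on $\mathcal X$, so that for every group element $\gamma$,

$$P(\gamma s_e,\gamma s_d|\gamma x,a)=P(s_e,s_d|x,a),\qquad d(\gamma x,\gamma\hat x)=d(x,\hat x).$$

An example is a uniform source under Hamming distortion, observed through additive-noise or erasure channels whose quality is set by the action.

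**Theorem 1.** For every model, $\underline R\le R_{\rm ad}\le\overline R$. For a symmetric model the three are equal, and (3) may be restricted to $A$ independent of $X$.

*Proof.* In each block the encoder first describes $U$. The decoder then takes as its actions a codeword for the channel from $A$ to $S_e$. This creates a backward link of rate $I(A;S_e|X,U)$, over which the terminals run the protocol for earlier blocks. Each codebook is drawn afresh, so the SI produced by a codeword is again i.i.d. The full achievability and converse proofs are in Appendix B. ∎

**Theorem 2.** For every model,

$$R_{\rm sm}(D,C)=\min I(\hat X;Y|A,V,S_d),\tag{7}$$

where the joint law has the form $P_XP_AP_{S_e,S_d|X,A}P_{V|A,S_d}P_{\hat X|A,V,Y}$, with $|\mathcal V|\le|\mathcal S_d|+3$ and

$$I(V;S_d|A,Y)\le I(A;S_e|X).\tag{8}$$

*Proof.* See Appendix C. ∎

The converses use the following lemma. Write $F$ for the objective in (3), and $\Delta$ for the right side of (4) minus the left side.

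**Lemma 1.** Take finitely many laws of the form used in (3), not necessarily satisfying the constraints. Mix them with an index $Q$, and append $Q$ to $V_1$. The result has the same form. Its distortion and cost are the averages, its $F$ is at most the average, and its $\Delta$ is at least the average. In particular, $\underline R$ is convex, and hence continuous for $D,C>0$.

*Proof.* See Appendix A. ∎

### B. Other Results

Adaptivity can help only if the decoder has both something to report and a way to report it.

**Corollary 1.** For every model, $R_{\rm cond}\le R_{\rm ad}\le R_{\rm na}$. If $P_{S_e|X,A}$ does not depend on $A$, or if $S_d$ is a function of $(A,Y)$, then $R_{\rm ad}=R_{\rm na}$.

*Proof.* The codes of [1] are adaptive codes, so $R_{\rm ad}\le R_{\rm na}$. In (3),

$$I(\Pi;Y|A,S_d)\ge I(\hat X;Y|A,S_d)\ge I(\hat X;X|A,S_d),$$

so $\underline R\ge R_{\rm cond}$. In both special cases the left side of (4) is zero. Then $\hat X-(A,Y)-S_d$, and the law is admissible in (1). ∎

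### C. Binary Example

Consider the example of [1, Sec. II-C]. The source is a fair bit and the distortion is Hamming. Action $1$ costs one unit and shows $X$ to the decoder through a binary symmetric channel with crossover probability $p$. Action $0$ is free and shows nothing. We take $S_e=A$, so the encoder sees only *when* the decoder measures. This model is symmetric.

**Proposition 1.** Let $0<D\le p<1/2$ and $0<C\le1$. Then

$$R_{\rm ad}(D,C)\ge 1-C+Ch(p)-h(D),\tag{9}$$

with equality if and only if $Ch(p)\le h(C)$. When equality holds, single-message codes are optimal.

*Proof.* By Theorem 1 we may use (3) with $A$ independent of $X$. Put $c=\Pr(A=1)\le C$ and $\pi=\Pr(X\ne\hat X|\Pi,A,S_d)$, so that $E\pi\le D$. Since $h''\le-4$ and $h'(D)>0$,

$$F=1-c+ch(p)-Eh(\pi)\ge1-c+ch(p)-h(D)+2E(\pi-D)^2.\tag{10}$$

This proves (9).

Suppose that $Ch(p)\le h(C)$. In Theorem 2 take $c=C$ and $V=S_d$, which satisfies (8). As $D\le p$, we can choose $\hat X$ so that $X\oplus\hat X$ is Bernoulli($D$) and independent of $(\hat X,A,S_d)$. This attains (9).

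Conversely, suppose that (9) is an equality. Along a minimizing sequence, (10) forces $c\to C$ and $\pi\to D$ in probability. Given $A=1$, the definition of a protocol yields

$$\Pr(\Pi=t|x,s_d)=\alpha_t(x)\beta_t(s_d)$$

for some nonnegative functions $\alpha_t,\beta_t$. For fixed $t$, the odds $\pi/(1-\pi)$ at the two values of $s_d$ therefore differ by the factor $((1-p)/p)^2$, whenever both values are possible.

Hence there is $\kappa=\kappa(p,D)>0$ such that, for each $t$, at most one possible value of $s_d$ has $|\pi-D|<\kappa$. Guessing this value recovers $S_d$ from $\Pi$ with probability tending to one, given $A=1$. By Fano's inequality the left side of (4) tends to $Ch(p)$. The right side tends to $h(C)$. ∎

For the value $p=1/4$ used in [1], the threshold is $C\approx0.825$. Two operating points show the size of the gain.

- At $D=1/4$ and $C=1$, the rate (1) is $h(p\star D)-h(D)\approx0.143$ bit [1], [4]. An adaptive decoder that measures only $82\%$ of the samples needs less than $0.034$ bit. The positions that it skips tell the encoder everything it has measured.
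- At $D=3/8$ and $C=1/2$, take $V=S_d$ in Theorem 2, with $\hat X=S_d$ when $A=1$ and $\hat X=0$ otherwise. The rate is zero, whereas (1) is positive for every $D<1/2$.

## III. Gain Over Non-adaptive Actions

### A. When the Gain Is Positive

The next theorem needs no symmetry.

**Theorem 3.** Suppose that $|\mathcal A|\ge2$ and the actions are visible. Then

$$R_{\rm ad}(D,C)<R_{\rm na}(D,C)\quad\text{if and only if}\quad R_{\rm cond}(D,C)<R_{\rm na}(D,C).$$

A strict improvement is then obtained by codes that use only $W_1$ and $W_{n+1}$.

*Proof.* Necessity follows from Corollary 1. Suppose that $R_{\rm cond}<R_{\rm na}$, which implies $|\mathcal S_d|\ge2$. For small $\epsilon>0$ put

$$\theta=\frac{h(\epsilon)}{2\log|\mathcal S_d|},\qquad \tau=\frac{\epsilon\max_a\Lambda(a)}{C}.$$

In (5), let $U$ consist of a mode, independent of $X$, and a nominal action $A^*$. There are three modes.

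1. With probability $1-\theta-\tau$, draw $A^*$ from the optimal $P_{A|X}$ in (1). Let $A=A^*$ with probability $1-\epsilon$, and otherwise let $A$ be a prescribed letter different from $A^*$. If $A=A^*$, the encoder announces $\hat X$ drawn from the optimal test channel in (1). Otherwise it announces a zero-distortion reconstruction.
2. With probability $\theta$, draw $A=A^*$ from the optimal $P_{A|X}$ in (2). The decoder announces $S_d$, and the encoder announces $\hat X$ drawn from the optimal test channel in (2).
3. With probability $\tau$, take a free action. The encoder announces a zero-distortion reconstruction.

The distortion is at most $D$, and the cost is at most $(1-\tau)C+\epsilon\max_a\Lambda(a)=C$. The left side of (6) is at most $\theta\log|\mathcal S_d|=h(\epsilon)/2$. The right side equals $(1-\theta-\tau)h(\epsilon)$, so (6) holds for small $\epsilon$. Thus

$$\overline R\le R_{\rm na}-\theta(R_{\rm na}-R_{\rm cond})+(\epsilon+\tau)\log|\mathcal X|.$$

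Since $h(\epsilon)/\epsilon\to\infty$, this is below $R_{\rm na}$ for small $\epsilon$. The protocol has one decoder message followed by one encoder message, so Remark 1 in Appendix B gives the last claim. ∎

### B. The Largest Gain

Let $\mathcal X=\hat{\mathcal X}$ be a finite abelian group, and let $d(x,\hat x)=\rho(x-\hat x)$ with $\rho(0)=0$. Zamir's minimax capacity [13] is

$$\Gamma(D)=\min_{N:\,E\rho(N)\le D}\ \max_{Z:\,E\rho(Z)\le D}I(Z;Z-N),$$

where $Z$ and $N$ are independent. The mutual information is concave in $P_Z$ and convex in $P_N$, so there is a saddle point $(Z^*,N^*)$. For binary Hamming distortion and $D\le1/2$, we have $\Gamma(D)=h(D\star D)-h(D)$.

**Theorem 4.** Fix such a distortion measure and $D,C>0$. The maximum of $R_{\rm na}(D,C)-R_{\rm ad}(D,C)$ over all sources, SI channels and cost functions equals $\Gamma(D)$.

*Proof.* Take an optimizer $(A,\hat X)$ of (2), and put $Z=X-\hat X$. In (1), use the same $P_{A|X}$ and the reconstruction $X'=X-N^*$, with $N^*$ independent of everything else. Then

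$$\begin{aligned}I(X';Y|A,S_d)&\le I(\hat X;X|A,S_d)+I(X';X|A,S_d,\hat X)\\&\le I(\hat X;X|A,S_d)+H(Z-N^*)-H(N^*).\end{aligned}$$

The last difference is $I(Z;Z-N^*)\le\Gamma(D)$. Hence $R_{\rm na}\le R_{\rm cond}+\Gamma(D)\le R_{\rm ad}+\Gamma(D)$.

For equality, let $X$ be uniform, $\mathcal A=\mathcal X$ and $\Lambda\equiv0$. Let $S_e=A$ and $S_d=X-Z^*$, with $Z^*$ independent of $(X,A)$. If the decoder takes $A_{i+1}=S_{d,i}$, both terminals can output $S_{d,i}$ for $i<n$ and a fixed letter for $i=n$. Thus $R_{\rm ad}=0$.

For any law in (1), the error $N=X-\hat X$ is independent of $Z^*$, and $\hat X-S_d=Z^*-N$. Also $I(X;A)\ge I(X;A|S_d)$, because $A-X-S_d$. The objective in (1) is therefore at least

$$I(\hat X;X|S_d)=H(Z^*)-H(Z^*|S_d,\hat X)\ge I(Z^*;Z^*-N)\ge\Gamma(D).\qquad∎$$

## IV. Discussion on the Two-stage Coding Condition and Symmetry

### A. Two-stage Coding Condition

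Like the two-stage coding condition of [1], conditions (4), (6) and (8) restrict the joint law and do not involve the rate. Using the Markov chain $V-(A,S_d)-Y$ and the independence of $A$ and $X$, we can write (8) as

$$I(A,V;X,S_e)-I(V;S_d|A)\ge0.$$

Exchange $S_e$ and $S_d$, read the source as the channel output, and read $V$ as the channel input. The left side then becomes the objective in the capacity formula of [1, Thm. 2]. With adaptive actions, the rate expression of the dual channel problem thus appears as a constraint in the source problem.

### B. Symmetry

Without symmetry it can pay to correlate the action with the source. The encoder must arrange this correlation without knowing the message that the actions will carry. The bound (3) ignores this difficulty, while (5) pays for a description $U$ that is known at both terminals. Neither is exact in general.

**Proposition 2.** There is a model with $\underline R\le1$ and $R_{\rm ad}>1.2$ at some $D,C>0$. There is another with $R_{\rm ad}\le2$ and $\overline R>2.4$ at some $D,C>0$. Both have visible actions.

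*Proof.* See Appendix D. In the second model, the encoder masks part of each source symbol with part of the previous one, as in Beaver's precomputed oblivious transfer [14]. ∎

## V. Conclusion

With at least two visible actions, the rate of [1] is optimal among adaptive codes only when revealing the decoder's SI to the encoder would not lower it. For difference distortion measures, the largest saving is $\Gamma(D)$. We characterized the optimal adaptive rate for symmetric models and for single-message codes. The exact rate of unrestricted adaptive codes in asymmetric models remains open.

## Appendix A: Proof of Lemma 1

In all appendices we write $S$ for $S_d$. Pad the protocols with constants to a common length. In the mixture, $Q-(X,A)-(S_e,S)$, and hence $(Q,V_1)-(A,Y)-S$. The later Markov chains hold given $Q$, so the new tuple is a protocol. We have

$$F=H(X)+H(S_e,S|X,A)-H(S|A)-H(Y|\Pi,A,S),\tag{11}$$

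$$\Delta=H(S_e|X)-H(S_e,S|X,A)+H(S|\Pi,A,Y).\tag{12}$$

The terms $H(S|A)$ and $H(S_e|X)$ are at least their averages over $Q$. Every other term equals its average, because the source and channel are fixed and $\Pi$ contains $Q$. ∎

## Appendix B: Proof of Theorem 1

### A. Achievability Proof of Theorem 1

We use the following result of Yassaee, Gohari and Aref [12, Thm. 1], in the case of unlimited shared randomness. The messages in their construction are bin indices of fixed length.

**Lemma 2** ([12]). Let $\Pi$ be an $r$-message protocol on $(Z_1,Z_2)$, and let $\hat V$ be a function of $\Pi$. Let $\rho_1>I(\Pi;Z_1|Z_2)$ and $\rho_2>I(\Pi;Z_2|Z_1)$. Suppose that terminal $j$ observes $Z_j^m$, the pairs being i.i.d. Then there are $r$-message codes with shared randomness in which terminal $j$ sends at most $m\rho_j$ bits and outputs $\hat V_j^m$, with the following property. As $m\to\infty$, the total variation distance between the law of $(Z_1^m,Z_2^m,\hat V_1^m,\hat V_2^m)$ and that of $m$ i.i.d. copies of $(Z_1,Z_2,\hat V,\hat V)$ tends to zero.

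Fix a law admissible in (5). We first dispose of equality in (6).

If the right side of (6) is zero, then $\hat X-(U,A,Y)-S$. Replace $\Pi$ by the single encoder message $\hat X$, which does not increase the objective. No backward messages are then needed, and the codebooks below have one index.

Otherwise, let the first speaker toss and announce a coin with a small probability $\theta$ of heads. On heads, the encoder announces a zero-distortion reconstruction and all other messages are void. This multiplies the left side of (6) by $1-\theta$ and adds at most $\theta\log|\mathcal X|$ to the objective. We may therefore choose $\rho_2$ strictly between the two sides of (6).

*Codebook Generation:* Use $B+r$ blocks of length $m$, with independent shared randomness for each block and each step. For every block, every $u^m$ and each of $2^{\lfloor m\rho_2\rfloor+1}$ indices, draw an action codeword independently from $\prod_iP_{A|U}(\cdot|u_i)$.

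*Encoding and Decoding:* Each of the first $B$ blocks has its own code from Lemma 2 for the protocol $\Pi$, with output $\hat X$ and forward rate $I(\Pi;Y|U,A,S)+\delta$. Block $b$ proceeds as follows.

1. The terminals generate $U^m$ from the current source block by the one-message case of Lemma 2, at rate $I(X;U)+\delta$.
2. The decoder forms an index $\ell_b$ that lists, for each $k\ge1$, the $k$th backward message of block $b-k$, if there is one. These messages total at most $m\rho_2$ bits. It takes as actions the codeword indexed by $(\ell_b,U^m)$.
3. The encoder decodes $\ell_b$, and hence the actions, by joint typicality with $(U^m,X^m,S_e^m)$.
4. The encoder sends the first forward message of block $b$, and its replies to the backward messages just decoded.

The last $r$ blocks only complete the earlier protocols. Both terminals reconstruct them by a fixed letter.

*Analysis of Probability of Error:* Consider an ideal system in which $U^m$ is drawn exactly through $P_{U|X}$ and given to both terminals, and the encoder is told $\ell_b$. The index $\ell_b$ depends only on earlier blocks. It is therefore independent of the current source block, its description $U^m$, and the current codebook. Hence $(U,A,X,S_e,S)$ is i.i.d. within each block with the chosen law, and Lemma 2 applies.

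By the packing lemma [15], step 3 succeeds in the ideal system with probability tending to one, because

$$\rho_2<I(A;S_e|X,U)=I(A;X,S_e|U).$$

For fixed $B$, the real and ideal systems can thus be coupled to agree with probability tending to one as $m\to\infty$.

Take $B$ large. With probability tending to one, the two reconstructions agree, the empirical distortion is at most $D+\delta$, and the empirical cost is at most $C+\delta$. Fix a value of all the code's randomness for which this probability is at least its average. Since $d$ and $\Lambda$ are bounded, the expected distortion and cost are at most $D+2\delta$ and $C+2\delta$ for large $m$. Other code lengths are obtained by padding with fewer than $B+r$ symbols. Thus $R_{\rm ad}\le\overline R$. ∎

**Remark 1.** Suppose that $\Pi$ has one decoder message followed by one encoder message. Apply Lemma 2 with the decoder speaking first. No action then depends on a reply of the encoder. All descriptions of $U$ can be sent in $W_1$, and all replies in $W_{n+1}$. If $U$ is constant, the code is single-message.

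### B. Converse Proof of Theorem 1

Take a code as in Definition 2, and write $W=W^{n+1}$. For each $i$ put

$$\Pi_i=(W,\,S^{i-1},\,Y_{i+1}^n,\,\hat X_i).$$

*Step 1: $\Pi_i$ is a protocol on $((A_i,Y_i),(A_i,S_i))$.* For $j>i$ let

$$G_j=(W^j,\,S^{i-1},\,X_{i+1}^n,\,S_{e,i+1}^{j-1}).$$

Order the components of $\Pi_i$ as the alternating messages

$$G_{i+1},\quad S_{e,i+1},\quad W_{i+2},\quad S_{e,i+2},\quad\dots,\quad S_{e,n},\quad W_{n+1},$$

and append $\hat X_i$ to the last message. For $i=n$ the only message is $(G_{n+1},\hat X_n)$.

The first message is a function of $(X^n,S_e^i,S^{i-1})$. Given these variables, the law of $S_i$ depends only on $(A_i,Y_i)$. This is the first required Markov chain.

For $i<j\le n$, the messages preceding $S_{e,j}$ make up $G_j$, which determines $A_i$. The joint pmf of $(X^n,S_e^j,S^j,W^j)$ factors as

$$\alpha(y^i,g_j)\;P(s_{e,i},s_i|x_i,a_i)\;\beta(s_i^j,s_{e,j},g_j).$$

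Here $\alpha$ collects the source pmf, the indicators of the encoding rules, and the channel factors before time $i$. The function $\beta$ collects the channel factors at times $i+1,\dots,j$. Two consequences follow.

- Given $(G_j,S_i)$, the message $S_{e,j}$ is independent of $Y_i$.
- Given $(G_j,S_{e,j},Y_i)$, the sequence $Y^{i-1}$ is independent of $S_i$. The next encoder message is a function of $Y^{i-1}$ and the conditioning variables, so it is also independent of $S_i$.

These are the remaining Markov chains.

*Step 2: the rate.* Let $F_i$ and $\Delta_i$ be the quantities (11) and (12) at time $i$. Since $A_i$ is a function of $(X^n,S_e^{i-1},S^{i-1})$, the chain rule gives

$$H(S_e^n,S^n|X^n)=\sum_iH(S_{e,i},S_i|X_i,A_i).\tag{13}$$

Expanding in the order $W_1,S_1,W_2,S_2,\dots$ gives

$$H(W,S^n)\le n(R+\delta)+\sum_iH(S_i|A_i).$$

On the other hand, $W$ is a function of $Y^n$, so

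$$H(W,S^n)=nH(X)+H(S_e^n,S^n|X^n)-H(Y^n|W,S^n).$$

By Fano's inequality for $\hat X^n$ and the chain rule in reverse time,

$$\begin{aligned}H(Y^n|W,S^n)&\le1+n\delta\log|\hat{\mathcal X}|+\sum_iH(Y_i|W,S^n,\hat X^n,Y_{i+1}^n)\\&\le1+n\delta\log|\hat{\mathcal X}|+\sum_iH(Y_i|\Pi_i,A_i,S_i).\end{aligned}$$

Combining these relations with (11), we obtain

$$\frac1n\sum_iF_i\le R+\delta+\delta\log|\hat{\mathcal X}|+\frac1n.$$

*Step 3: the two-stage coding condition.* The triple $(\Pi_i,A_i,Y_i)$ is a function of $(Y^n,S^{i-1})$. Therefore

$$\begin{aligned}\sum_iH(S_i|\Pi_i,A_i,Y_i)&\ge H(S^n|Y^n)\\&=H(S_e^n,S^n|X^n)-H(S_e^n|X^n)\\&\ge\sum_i[H(S_{e,i},S_i|X_i,A_i)-H(S_{e,i}|X_i)],\end{aligned}$$

where the last line uses (13). By (12), $\sum_i\Delta_i\ge0$.

*Step 4: mixing.* Mix the $n$ laws uniformly by Lemma 1. The mixture satisfies (4), has cost at most $C+\delta$, and has distortion at most $D+\delta+\delta\max d$. Letting $n\to\infty$ and $\delta\to0$, continuity gives $R\ge\underline R(D,C)$.

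*Step 5: symmetric models.* Take a law admissible in (3). For each group element $\gamma$, the law of $(\gamma X,A,\gamma S_e,\gamma S,\Pi,\gamma\hat X)$ is admissible and has the same objective. Mix these laws uniformly. By Lemma 1 the mixture is admissible and its objective is no larger. By transitivity, $A$ is now independent of $X$. The mixture is therefore admissible in (5) with $U$ constant, and $\overline R\le\underline R$. ∎

## Appendix C: Proof of Theorem 2

Achievability follows from Remark 1, with $U$ constant and messages $V$ and $\hat X$.

For the converse, note that in a single-message code $A_i$ is a function of $S^{i-1}$ and is independent of $X_i$. The pmf of $(Y^n,S^n)$ is

$$\prod_kP(y_k,s_k|a_k(s^{k-1})),\qquad\text{where } P(y,s|a)=P_X(x)P(s_e,s|x,a).$$

Put $V_i=(S^{i-1},Y_{i+1}^n)$. Only the $i$th factor involves $y_i$, so $V_i-(A_i,S_i)-Y_i$. The factors involving $y^{i-1}$ do not involve $s_i^n$, so $\hat X_i-(A_i,V_i,Y_i)-S_i$.

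Steps 2 and 3 of Appendix B remain valid when $\Pi_i$ is replaced by its function $(V_i,\hat X_i)$. Mix over a uniform time $Q$, and put $V=(Q,V_Q)$. The mixture has the form stated in Theorem 2, because $P(y|a,s)$ is the same at all times. The entropy comparison in Appendix A applies unchanged. For this law, $F$ is the objective in (7), and $\Delta\ge0$ is (8).

It remains to bound $|\mathcal V|$. For each $a$, describe a letter $v$ by the pair $(P_{S|a,v},P_{\hat X|a,v,Y})$. We must preserve $|\mathcal S_d|-1$ probabilities, the objective, the distortion, and $H(S|V,Y,A=a)$. All are averages over $v$, so Carathéodory's theorem leaves at most $|\mathcal S_d|+3$ letters. The set of laws is then compact, and we may let $n\to\infty$ and $\delta\to0$. ∎

## Appendix D: Proof of Proposition 2

The two models are indexed by $\mu\in\{0,1\}$ and have a parameter $L$. We take $\Lambda\equiv0$ and $D=L^{-2}$. Terms $o(1)$ vanish as $L\to\infty$.

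- The source has independent uniform components: two pairs of bits $K=(K[0],K[1])$ and $E=(E[0],E[1])$, an $L$-bit string $M$, and, if $\mu=1$, a third pair $T$.
- An action $(j,k)\in\{0,1\}^2$ is *valid* if $k=K[j]$. The encoder sees $S_e=A$.
- The decoder receives a fair bit $J$ independent of $(X,A)$, together with $K$ and $E[J]$. It also receives $M$ if the action is valid, and $T[J]$ if $\mu=1$.
- A reconstruction consists of an index $\hat J$ and guesses of $E[\hat J]$, of $M$ and, if $\mu=1$, of $T$. The distortion is $0$ if all guesses are correct, and $1$ otherwise.

*Two estimates.* Consider a law with $U-(X,A)-S$ in which $\hat X$ is a function of $\Pi$ and has distortion $O(L^{-2})$. Let $q=\Pr(\hat J\ne J)$, and let $\nu$ be the probability of an invalid action. Then $H(X)=4+2\mu+L$, and

$$I(X;S|U,A)\le1+\mu+H(K|U,A)+(1-\nu)L.$$

A correct reconstruction together with $S$ determines $X$ if $\hat J\ne J$, and leaves one bit undetermined otherwise. Hence $H(X|\Pi,U,A,S)\le1-q+o(1)$. Subtracting these two bounds from $H(X)$ gives

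$$I(X;U,A)+I(\Pi;X|U,A,S)\ge2+\mu+q+L\nu-H(K|U,A)-o(1).\tag{14}$$

Below we may assume that the left side is at most $3$, since otherwise there is nothing to prove. Then $\nu\to0$.

A product distribution of $(K,A)$ supported on valid pairs has at most two atoms. By compactness and Markov's inequality, if $K-U-A$ and $\nu\to0$, then

$$H(K|U)+H(A|U)\le1+o(1).\tag{15}$$

Taking $U=A$ gives $H(K|A)\le1+o(1)$.

*The model $\mu=0$.* Let $A$ be uniform over the two valid actions, and let the decoder announce $\hat X=(J,E[J],M)$. Both sides of (4) equal $1$, and the objective equals $I(X;A)=1$. Thus $\underline R\le1$.

Now let $R$ be achievable, and take a code with $\delta=L^{-2}$ and $n\ge L$. Apply (14), with $U$ constant, to the mixture in Step 4 of Appendix B. This gives $R\ge1+q-o(1)$.

Put $U_i=(W^i,Y^{i-1})$. Separating the channel factors in the joint pmf from the source and encoder factors shows that $X_i^n-U_i-S^{i-1}$, and hence $X_i^n-U_i-A_i$. For $\phi_i=I(X_i^n;U_i)$ it follows that $\phi_1\le\log|\mathcal W_1|$ and

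$$\phi_{i+1}\le I(X_{i+1}^n;U_i,X_i)+\log|\mathcal W_{i+1}|=\phi_i-I(X_i;U_i)+\log|\mathcal W_{i+1}|.$$

Sum over $i$, and put $U=(Q,U_Q)$ for the uniform time $Q$. Using (15), we get

$$R+\delta\ge I(X;U)\ge2-H(K|U)\ge1+H(A|U)-o(1).$$

The variable $U_i$ is a function of $(X^n,A^{i-1})$, and the encoder's indices $\hat J^n$ are functions of $(X^n,A^n)$. So

$$nH(A|U)\ge H(A^n|X^n)\ge I(J^n;A^n|X^n)\ge n(1-h(q)).$$

Therefore $R\ge1+\max\{q,1-h(q)\}-o(1)$. Since $1-h(0.22)>0.22$, we have $R_{\rm ad}\ge1.22-o(1)$, which exceeds $1.2$ for large $L$.

*The model $\mu=1$.* For a law admissible in (5), condition (6) gives

$$H(A|U)\ge I(\Pi;J|U,A,X)\ge1-h(q).$$

By (14) and (15), its objective is at least

$$3+q-h(q)-o(1)\ge3-\log\tfrac32-o(1).$$

Hence $\overline R>2.4$ for large $L$.

The following code has rate $2$. The encoder sends $K_1$ before time $1$, and $K_i\oplus T_{i-1}$ before each time $i\ge2$. The first action is any valid one. At time $i\ge2$ the decoder knows $T_{i-1}[J_{i-1}]$, so it can take the valid action $(J_{i-1},K_i[J_{i-1}])$. This action reveals $J_{i-1}$ to the encoder. The resulting SI reveals $K_i$, and hence all of $T_{i-1}$, to the decoder. Both terminals then output

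$$(J_{i-1},\,E_{i-1}[J_{i-1}],\,M_{i-1},\,T_{i-1})$$

for symbol $i-1$. They output a fixed letter for the last symbol, so the distortion is at most $1/n$. Thus $R_{\rm ad}\le2$. ∎
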